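# The optimal form of the universal $\ell$-oracle inequality

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $(\mathbb P_f,\ f\in\mathfrak F)$ be the possible laws of an observation $X$, and let $G$ map $\mathfrak F$ into a set $\mathfrak S$ carrying a semi-metric $\ell$. For a fixed $q\ge1$, the risk of an estimator $\tilde G$ of $G(f)$ is
$$\mathcal R_f[\tilde G]=\big(\mathbb E_f\,\ell^q(\tilde G,G(f))\big)^{1/q}.$$
The oracle inequalities below are non-asymptotic, so the sample size is not displayed. Distances between the random elements under consideration are assumed measurable.

### 1.1. Known oracle inequalities.

Let $\mathfrak H$ be an at most countable set. For $h,\eta\in\mathfrak H$ we are given:

- estimators $\widehat G_h$ and auxiliary estimators $\widehat G_{h,\eta}$;
- non-random centerings $\Lambda_h=\Lambda_h(f)$ and $\Lambda_{h,\eta}=\Lambda_{h,\eta}(f)$ in $\mathfrak S$;
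- statistics $\Psi(h)\in[0,\infty)$, called upper functions.

Put
$$a(f,h)=\ell(\Lambda_h,G(f)),\qquad b(f,h)=\sup_{\eta}\ell(\Lambda_{h,\eta},\Lambda_\eta),\qquad \psi(f,h)=\big(\mathbb E_f\Psi^q(h)\big)^{1/q}.$$
Lepski [13], [14] uses the following hypotheses, required for all $f\in\mathfrak F$.

$\mathbf A^{\rm permute}$. *Either* (i) $\widehat G_{h,\eta}=\widehat G_{\eta,h}$ *for all $h,\eta$, or* (ii) $\ell(\Lambda_{h,\eta},\Lambda_{\eta,h})\le\delta$ *for all $h,\eta$.*

$\mathbf A^{\rm upper}$.
$$\text{(i)}\ \ \mathbb E_f\sup_h\big[\ell(\widehat G_h,\Lambda_h)-\Psi(h)\big]_+^q\le\varepsilon^q;\qquad \text{(ii)}\ \ \mathbb E_f\sup_{h,\eta}\big[\ell(\widehat G_{h,\eta},\Lambda_{h,\eta})-\Psi(h)\wedge\Psi(\eta)\big]_+^q\le\varepsilon^q.$$

The main theorem of [14] provides, under $\mathbf A^{\rm permute}$(ii) and $\mathbf A^{\rm upper}$, a selector $\hat h$ such that
$$\mathcal R_f[\widehat G_{\hat h}]\le\inf_h\{a(f,h)+2b(f,h)+9\psi(f,h)\}+\delta+10\varepsilon.\tag{1.1}$$
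Under $\mathbf A^{\rm permute}$(i) and $\mathbf A^{\rm upper}$, Theorem 1 of [13] gives
$$\mathcal R_f[\widehat G_{\hat h}]\le\inf_h\{a(f,h)+2b(f,h)+5\psi(f,h)\}+6\varepsilon.\tag{1.2}$$
By keeping one auxiliary estimator for each unordered pair, (1.2) extends to case (ii) at the cost of $2\delta$. We therefore compare our results with both inequalities.

### 1.2. Results of the paper.

**Optimal constants.** Under the same hypotheses we construct an estimator whose risk bound has the following coefficients, up to an arbitrarily small additive tolerance. Here $\kappa_p=2^{\max(1/p,\,1-1/p)}$.

| | $a$ | $b$ | $\psi$ | $\delta$ | $\varepsilon$ |
|---|---|---|---|---|---|
| Inequality (1.1) | 1 | 2 | 9 | 1 | 10 |
| Inequality (1.2) | 1 | 2 | 5 | – | 6 |
| New: any semi-metric | 1 | 2 | 5 | 1 | 5 |
| New: $\mathbb L_p$-loss, $1\le p<\infty$ | 1 | $\kappa_p$ | $1+2\kappa_p$ | $\kappa_p/2$ | $1+2\kappa_p$ |
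| New: real-valued $G$, or sup-norm loss | 1 | 1 | 3 | 1/2 | 3 |

Under these hypotheses no estimator can lower any entry of the last three rows, and no selection rule can lower any entry of the third row for any norm (Theorem 3). For the sup-norm this is already true in a Gaussian model with affine estimators (Theorem 4).

**Weaker hypotheses.** The minimum in $\mathbf A^{\rm upper}$(ii) is replaced by the arithmetic mean. The defect of commutativity may be as large as $\delta+\rho\,\ell(\Lambda_h,\Lambda_\eta)$ with any $\rho<1$, at the price of a factor $(1-\rho)^{-1}$. This factor cannot be avoided, and no inequality of this type holds for $\rho=1$.

**Better rates.** Passing from the minimum to the mean can change the rate. In Section 5 our inequality gives $n^{-1/2}$ for a collection on which (1.1) and (1.2) cannot give better than $n^{-1/4}$, whatever auxiliary estimators and non-random upper functions are used. For linear functionals in white noise, the new hypothesis is necessary up to a logarithmic factor.

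**Fewer comparisons.** For a collection of $N$ estimators, the third row is attained with at most $2(N-1)$ auxiliary estimators instead of $N^2$ (Theorem 2).

### 1.3. Related work.

Pairwise comparison of estimators goes back to [12]. Its version with commuting auxiliary estimators was developed in [7], [8], among other papers. Controlling a pair by the sum of two penalties is familiar from selection by tests [1], [3]. Intersections of intervals centered at estimators are used in [9]. It was shown in [4], for total variation loss, that leaving the given collection can lower an oracle constant. The order of elimination in Section 3.3 is taken from [16].

The geometric facts of Section 2 are classical [10], [17], [18], [19]. Section 5 uses the duality between two-point bounds and linear estimators [5], [6], and a bias–variance argument of the kind found in [15].

Our lower bounds concern what follows from the abstract hypotheses. Additional structure can give better constants, as it does for kernel density estimation in $\mathbb L_2$ [11].

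## 2. Two geometric constants of the loss.

Consider non-empty, at most countable families of points $s_i\in\mathfrak S$ and numbers $r_i\ge0$ satisfying
$$\ell(s_i,s_j)\le r_i+r_j\qquad\forall i,j.\tag{2.1}$$

**Definition 1.** *A number $\kappa$ is admissible if, for every family (2.1) and every $\gamma>0$, there is $s\in\mathfrak S$ with $\ell(s,s_i)\le\kappa r_i+\gamma$ for all $i$. The infimum of admissible numbers is denoted by $E(\mathfrak S)$. The infimum obtained by considering only families with equal $r_i$ is denoted by $J(\mathfrak S)$.*

These are countable versions of Grünbaum's expansion constant [10] and of Jung's constant. Choosing $s=s_i$ with nearly minimal $r_i$ shows that $2$ is always admissible. For completeness we prove the values needed later.

**Proposition 1.** (a) *For $\mathbb R$, and for the space of bounded functions with the sup-norm, $1$ is admissible and $J=E=1$.*

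(b) *For $\mathbb L_p(\mu)$ with $\sigma$-finite $\mu$ and $1\le p<\infty$, the number $\kappa_p$ is admissible. For $\mathbb L_p([0,1]^d)$ one has $J=E=\kappa_p$.*

*Proof.* 1) Following [17], put $s(x)=\inf_j\{s_j(x)+r_j\}$. Then $s\le s_i+r_i$, and (2.1) gives $s\ge s_i-r_i$. Two distinct points show that $J\ge1$. This proves (a).

2) Since $\kappa_1=2$, let $1<p<\infty$. Put $t=\max(p,p/(p-1))$, so that $\kappa_p^t=2^{t-1}$. For a finite probability vector $\lambda$ and $\bar s=\sum_i\lambda_is_i$ we use the inequality (see [19])
$$\sum_i\lambda_i\|s_i-\bar s\|_p^t\le\tfrac12\sum_{i,j}\lambda_i\lambda_j\|s_i-s_j\|_p^t.\tag{2.2}$$
To check it, consider the operator $(Tu)_i=\frac12\sum_j\lambda_j(u_{ij}-u_{ji})$, with weights $\lambda\otimes\lambda$ on its domain and $\lambda$ on its range. Its norm is at most $1$ on $\ell_\infty(\mathbb L_1)$ and on $\ell_\infty(\mathbb L_\infty)$. On $\ell_2(\mathbb L_2)$, the vector $w=Tu$ satisfies $\sum_i\lambda_iw_i=0$, whence
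$$2\|w\|^2=\sum_{i,j}\lambda_i\lambda_j\langle u_{ij},w_i-w_j\rangle\le\sqrt2\,\|u\|\,\|w\|.$$
So the norm there is at most $2^{-1/2}$. The Riesz–Thorin theorem for mixed norms [2], with weight $2/t$ on the Hilbert endpoint, bounds the norm on $\ell_t(\mathbb L_p)$ by $2^{-1/t}$. Taking $u_{ij}=s_i-s_j$ gives (2.2).

By (2.1) and convexity, the right-hand side of (2.2) is at most $\kappa_p^t\sum_i\lambda_ir_i^t$. For a finite family, apply the minimax theorem to
$$(s,\lambda)\mapsto\sum_i\lambda_i\big(\|s-s_i\|_p^t-\kappa_p^tr_i^t\big),$$
with $s$ in the convex hull of the $s_i$. It shows that the closed balls with centers $s_i$ and radii $\kappa_pr_i$ have a common point. These balls are weakly compact, so the same holds for infinite families.

3) In $\mathbb L_p([0,1]^d)$, a sequence of disjointly supported unit vectors satisfies (2.1) with $r_i=2^{1/p-1}$. The Rademacher functions satisfy it with $r_i=2^{-1/p}$. In both cases $\sup_i\|s-s_i\|_p\ge1$ for every $s$. Indeed, in the first case $\|s1_{\{s_i\ne0\}}\|_p\to0$, and in the second $\int(s_i-s)s_i\to1$. Hence $J\ge\kappa_p$. ∎

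## 3. Estimation rule and $\ell$-oracle inequality.

### 3.1. Assumptions.

Let $\rho\in[0,1)$. Both conditions below are required for all $f\in\mathfrak F$.

$\mathbf A^{\rm relative}$. *For all $h,\eta\in\mathfrak H$,*
$$\ell(\Lambda_{h,\eta},\Lambda_{\eta,h})\le\delta+\rho\,\ell(\Lambda_h,\Lambda_\eta).$$

$\mathbf A^{\rm mean}$. *Condition $\mathbf A^{\rm upper}$(i) holds, and*
$$\mathbb E_f\sup_{h,\eta}\Big[\ell(\widehat G_{h,\eta},\Lambda_{h,\eta})-\tfrac12\{\Psi(h)+\Psi(\eta)\}\Big]_+^q\le\varepsilon^q.$$

We make three comments.

1) $\mathbf A^{\rm permute}$(ii) is $\mathbf A^{\rm relative}$ with $\rho=0$, and $\mathbf A^{\rm upper}$ implies $\mathbf A^{\rm mean}$.

2) Under $\mathbf A^{\rm upper}$, an auxiliary estimator must be as stable as the more stable member of the pair. Under $\mathbf A^{\rm mean}$ it may be, up to a factor $2$, as noisy as the noisier one.

3) Theorem 1 uses neither condition. They serve only to bound the terms that appear in it.

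### 3.2. The rule and its risk.

Define
$$\widehat M(h,\eta)=\tfrac12\big\{\ell(\widehat G_{h,\eta},\widehat G_\eta)+\ell(\widehat G_{\eta,h},\widehat G_\eta)\big\},\qquad \widehat S_\rho(h,\eta)=\big(1-\tfrac\rho2\big)\widehat M(h,\eta)-\tfrac\rho2\widehat M(\eta,h),$$
and attach to each estimator the radius
$$\hat r(h)=\frac1{1-\rho}\sup_{\eta\in\mathfrak H}\Big\{\widehat S_\rho(h,\eta)+\frac{3-\rho}2\big(\Psi(h)-\Psi(\eta)\big)\Big\}.$$

**Lemma 1.** *For all $h,\eta$ one has $\hat r(h)\ge0$ and $\ell(\widehat G_h,\widehat G_\eta)\le\hat r(h)+\hat r(\eta)$.*

*Proof.* Take the term $\eta$ in $\hat r(h)$ and the term $h$ in $\hat r(\eta)$. The upper functions cancel, and the triangle inequality gives
$$\hat r(h)+\hat r(\eta)\ge\widehat M(h,\eta)+\widehat M(\eta,h)\ge\ell(\widehat G_h,\widehat G_\eta).\tag{3.1}$$
The case $\eta=h$ gives $\hat r(h)\ge0$. ∎

Let $\kappa$ be admissible and $\gamma>0$. Our estimator is any measurable $\widehat G$ such that
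$$\ell(\widehat G,\widehat G_h)\le\kappa\,\hat r(h)+\gamma\qquad\text{for all $h$ with }\hat r(h)<\infty.\tag{3.2}$$
Such a point exists by Lemma 1. If all radii are infinite, take a fixed member of the collection. Otherwise a measurable choice is obtained as follows.

- For any semi-metric and $\kappa=2$, take $\widehat G=\widehat G_{\hat h}$, where $\hat h$ is the first index with $\hat r(\hat h)\le\inf_h\hat r(h)+\gamma$.
- For real-valued targets or the sup-norm, and $\kappa=1$, take $\widehat G=\inf_h\{\widehat G_h+\hat r(h)\}$ pointwise. Here $\gamma=0$ is allowed.
- For separable $\mathfrak S$, such as $\mathbb L_p(\mathbb R^d)$ with $\kappa=\kappa_p$, take the first element of a dense sequence that satisfies (3.2). One exists by Definition 1 applied with $\gamma/2$.

Let $M$ and $S_\rho$ be defined as $\widehat M$ and $\widehat S_\rho$, with each estimator replaced by its centering. Put
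$$B_\rho(f,h)=\sup_\eta S_\rho(h,\eta),\qquad e(f,h)=\big(\mathbb E_f\,\xi^q(h)\big)^{1/q},$$
where
$$\xi(h)=\sup_\eta\big[\ell(\widehat G_\eta,\Lambda_\eta)-\Psi(\eta)\big]_++\sup_\eta\Big[\ell(\widehat G_{h,\eta},\Lambda_{h,\eta})\vee\ell(\widehat G_{\eta,h},\Lambda_{\eta,h})-\tfrac{\Psi(h)+\Psi(\eta)}2\Big]_+.$$
The term $\eta=h$ shows that $B_\rho\ge0$.

**Theorem 1.** *For any collections of estimators, centerings and upper functions, and any $f\in\mathfrak F$,*
$$\mathcal R_f[\widehat G]\le\inf_{h\in\mathfrak H}\Big\{\mathcal R_f[\widehat G_h]+\frac{\kappa}{1-\rho}\big(B_\rho(f,h)+2\psi(f,h)+e(f,h)\big)\Big\}+\gamma.$$

*Proof.* 1) Fix $h$. For every $\eta$ the triangle inequality gives
$$|\widehat M(h,\eta)-M(h,\eta)|\le\Psi(\eta)+\tfrac12\{\Psi(h)+\Psi(\eta)\}+\xi(h),$$
$$|\widehat M(\eta,h)-M(\eta,h)|\le\Psi(h)+\tfrac12\{\Psi(h)+\Psi(\eta)\}+\xi(h).$$
Combining these bounds with weights $1-\rho/2$ and $\rho/2$, we obtain
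$$\widehat S_\rho(h,\eta)\le B_\rho(f,h)+\frac{3-\rho}2\Psi(\eta)+\frac{1+\rho}2\Psi(h)+\xi(h).\tag{3.3}$$

2) Insert (3.3) into the definition of $\hat r(h)$. The terms with $\Psi(\eta)$ cancel, leaving
$$(1-\rho)\,\hat r(h)\le B_\rho(f,h)+2\Psi(h)+\xi(h).$$

3) By (3.2),
$$\ell(\widehat G,G(f))\le\ell(\widehat G_h,G(f))+\frac\kappa{1-\rho}\big(B_\rho(f,h)+2\Psi(h)+\xi(h)\big)+\gamma.$$
Apply Minkowski's inequality and minimize over $h$. ∎

**Corollary 1.** *Let $\mathbf A^{\rm mean}$ and $\mathbf A^{\rm relative}$ hold, and put $k=\kappa/(1-\rho)$. Then for all $f\in\mathfrak F$*
$$\mathcal R_f[\widehat G]\le\inf_h\big\{a(f,h)+k\,b(f,h)+(1+2k)\psi(f,h)\big\}+\frac k2\,\delta+(1+2k)\varepsilon+\gamma.\tag{3.4}$$
*Under $\mathbf A^{\rm mean}$ and $\mathbf A^{\rm permute}$(i) the same bound holds with $\rho=\delta=0$.*

*Proof.* Condition $\mathbf A^{\rm mean}$ gives $\mathcal R_f[\widehat G_h]\le a(f,h)+\psi(f,h)+\varepsilon$ and $e(f,h)\le2\varepsilon$. Moreover,
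$$\begin{aligned}S_\rho(h,\eta)&=M(h,\eta)-\tfrac\rho2\{M(h,\eta)+M(\eta,h)\}\\&\le\ell(\Lambda_{h,\eta},\Lambda_\eta)+\tfrac12\ell(\Lambda_{h,\eta},\Lambda_{\eta,h})-\tfrac\rho2\ell(\Lambda_h,\Lambda_\eta).\end{aligned}$$
Hence $B_\rho\le b+\delta/2$ under $\mathbf A^{\rm relative}$.

Under $\mathbf A^{\rm permute}$(i), fix $h$ and replace $\Lambda_{\eta,h}$ by $\Lambda_{h,\eta}$ for every $\eta$. This does not affect $\widehat G$, preserves $e(f,h)\le2\varepsilon$, and gives $B_0(f,h)=b(f,h)$. ∎

The table in Section 1.2 follows from (3.4) with $\rho=0$ and Proposition 1.

### 3.3. Selection by elimination.

Suppose that $\mathfrak H$ has $N$ elements. The next rule does not depend on $\rho$. Say that $h$ *loses to* $\eta$ if
$$\widehat M(h,\eta)+3\Psi(h)\ge\widehat M(\eta,h)+3\Psi(\eta).$$
Every pair contains a loser. Among the surviving indices, find two distinct ones maximizing $\ell(\widehat G_h,\widehat G_\eta)$ and delete a loser of this pair, breaking ties by a fixed order. Let $\check h$ be the index left after $N-1$ steps. Each step uses two auxiliary estimators.

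**Theorem 2.** *For any $f\in\mathfrak F$,*
$$\mathcal R_f[\widehat G_{\check h}]\le\inf_{0\le\rho<1}\ \min_h\Big\{\mathcal R_f[\widehat G_h]+\frac2{1-\rho}\Big(B_\rho(f,h)+\big(2+\tfrac\rho2\big)\psi(f,h)+e(f,h)\Big)\Big\}.$$

*Proof.* Let $h\ne\check h$ be deleted after losing to $\eta$. At that step $\check h$ was still present, so $\ell(\widehat G_h,\widehat G_{\check h})\le\ell(\widehat G_h,\widehat G_\eta)$. By (3.1) and the definition of losing,
$$\begin{aligned}\widehat S_\rho(h,\eta)&=\tfrac{1-\rho}2\{\widehat M(h,\eta)+\widehat M(\eta,h)\}+\tfrac12\{\widehat M(h,\eta)-\widehat M(\eta,h)\}\\&\ge\tfrac{1-\rho}2\,\ell(\widehat G_h,\widehat G_{\check h})+\tfrac32\{\Psi(\eta)-\Psi(h)\}.\end{aligned}$$
Together with (3.3) and $\Psi(\eta)\ge0$, this yields
$$\tfrac{1-\rho}2\,\ell(\widehat G_h,\widehat G_{\check h})\le B_\rho(f,h)+\big(2+\tfrac\rho2\big)\Psi(h)+\xi(h).$$
This bound is trivial for $h=\check h$. Conclude as in Theorem 1. ∎

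## 4. Optimality of the constants.

A *problem* consists of an experiment, a target $G$, and the objects listed in Section 1.1. Nonnegative numbers $c_0,\dots,c_4$ are *valid* for a class of problems if every problem in the class admits an estimator satisfying
$$\mathcal R_f[\tilde G]\le\inf_h\{c_0a(f,h)+c_1b(f,h)+c_2\psi(f,h)\}+c_3\delta+c_4\varepsilon\qquad\forall f\in\mathfrak F.\tag{4.1}$$
The estimator may use complete knowledge of the problem.

All problems constructed below satisfy the original hypothesis $\mathbf A^{\rm upper}$. Thus the constants cannot be lowered by returning from the mean to the minimum. Where we take $\Psi=0$, an arbitrarily small positive constant would serve equally well.

### 4.1. Arbitrary normed spaces.

**Theorem 3.** *Let $\mathfrak S\neq\{0\}$ be a normed space with constants $E$ and $J$, and let $\rho\in[0,1)$. If $c_0,\dots,c_4$ are valid for all $\mathfrak S$-valued problems satisfying $\mathbf A^{\rm upper}$ and $\mathbf A^{\rm relative}$, then*
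$$c_0\ge1,\qquad c_1\ge\frac E{1-\rho},\qquad c_3\ge\frac J{2(1-\rho)},\qquad c_2\wedge c_4\ge1+2J.$$
*If $\tilde G$ must be selected from $\{\widehat G_h\}$, these bounds hold with $2$ in place of $E$ and $J$. For $\rho=1$ no constants are valid.*

*Proof.* We use experiments with a one-point sample space, so an estimator is a point $s\in\mathfrak S$. In steps 1)–3), each centering equals the corresponding estimator and $\Psi=\varepsilon=0$.

1) Let $\mathfrak H$ have one element, let all estimators be $0$, and let $\delta=0$. Let $G$ take the values $\pm u$ with $\|u\|=1$. Then $\|s\pm u\|\le c_0$, so $c_0\ge1$.

2) Take any family (2.1). Let both $\mathfrak F$ and $\mathfrak H$ be its index set, and put
$$G(i)=\widehat G_i=s_i,\qquad\widehat G_{i,j}=s_j-\frac{(1-\rho)r_i}{r_i+r_j}(s_j-s_i),$$
with $0/0=0$. Then $\Lambda_{i,j}-\Lambda_{j,i}=\rho(s_j-s_i)$, so $\mathbf A^{\rm relative}$ holds with $\delta=0$. Also $a(i,i)=0$ and $b(i,i)\le(1-\rho)r_i$. By (4.1), $\|s-s_i\|\le c_1(1-\rho)r_i$ for all $i$. Hence $c_1(1-\rho)$ is admissible.

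3) Suppose now that all $r_i$ equal $r>0$. Keep $G$ and $\widehat G_i$, but put $\widehat G_{i,j}=s_j$. Then $b=0$, and $\mathbf A^{\rm relative}$ holds with $\delta=2(1-\rho)r$. Therefore
$$\|s-s_i\|\le2c_3(1-\rho)r\qquad\forall i,$$
which gives $2c_3(1-\rho)\ge J$. For $\rho=1$ this inequality is impossible as soon as the family contains two distinct points.

4) For the same family put $\widehat G_i=s_i$ and $\widehat G_{i,j}=(s_i+s_j)/2$. The parameters are now the pairs $f=(m,u)$, where $m$ is an index and $\|u\|\le r/2$. Define
$$G(f)=\Lambda_m=\Lambda_{m,m}=s_m+u,\qquad\Lambda_j=\Lambda_{m,j}=\Lambda_{j,m}=\tfrac14(s_m+3s_j)\quad(j\ne m),$$
and $\Lambda_{i,j}=\widehat G_{i,j}$ for $i,j\neq m$. The centerings are symmetric, so $\delta=0$, and $a(f,m)=b(f,m)=0$.

Every estimator lies within $r/2$ of its centering. Thus $\mathbf A^{\rm upper}$ holds with $(\Psi,\varepsilon)=(r/2,0)$, and also with $(\Psi,\varepsilon)=(0,r/2)$. In the first case (4.1), maximized over $u$, gives
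$$\|s-s_m\|+r/2\le c_2r/2\qquad\forall m.$$
Hence $c_2\ge1+2J$. The second case gives the same bound for $c_4$.

5) For selection rules, apply steps 2)–4) to two points at distance $2r$ with $r_1=r_2=r$. Then $s$ is one of these points, so $\max_i\|s-s_i\|=2r$. ∎

By Proposition 1, all five coefficients in (3.4) are optimal at $\rho=0$ for $\mathbb R$, for the sup-norm, and for $\mathbb L_p([0,1]^d)$. For $\rho>0$, Theorem 3 does not settle the coefficients of $\psi$ and $\varepsilon$. The next result settles them for the sup-norm.

### 4.2. The Gaussian model.

Call a problem *Gaussian* if:

- one observes $Y=\theta+\sigma\zeta\in\mathbb R^N$, with $\zeta$ standard normal, and $\ell$ is the sup-norm;
- all $\widehat G_h$ and $\widehat G_{h,\eta}$ are affine in $Y$ and are centered at their expectations;
- $\Psi$ is constant.

**Theorem 4.** *Let $\rho\in[0,1)$, and let $c_0,\dots,c_4$ be valid for all Gaussian problems satisfying $\mathbf A^{\rm upper}$ and $\mathbf A^{\rm relative}$. Then, with $k=1/(1-\rho)$,*
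$$c_1\ge k,\qquad c_3\ge k/2,\qquad c_2\wedge c_4\ge1+2k.$$
*For selection rules the same holds with $k=2/(1-\rho)$. Both statements remain true for randomized procedures.*

We will use the elementary bound
$$\mathbb E\big[|\zeta_1|-x\big]_+^q\le e^{-x^2/2}\,\mathbb E|\zeta_1|^q,\qquad x\ge0.\tag{4.2}$$

*Proof.* Fix $t>0$, put $\sigma=(1+t)(2\ln N)^{-1/2}$ and $\mathfrak F=\mathfrak H=\{-1,1\}^N$, and let $N\to\infty$.

1) Give $\theta$ the uniform prior, and let $I=\{i:|Y_i|\le\sigma^2\}$. The indices belong to $I$ independently, each with probability at least $c\sigma N^{-1/(1+t)^2}$. Hence $|I|\to\infty$ in probability.

Given $Y$, the signs $\theta_i$ are independent, and for $i\in I$ each sign has probability at least $(1+e^2)^{-1}$. Consequently, uniformly over all possibly randomized estimators $\tilde\theta$ with values in $\{-1,1\}^N$,
$$\mathbb P\{\tilde\theta_i=-\theta_i\text{ for some }i\in I\}\to1.\tag{4.3}$$

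2) Take $G(\theta)=\theta$, $\widehat G_h=h$ and $\Psi=\varepsilon=0$. Apply (4.3) to the signs of an estimator. Its maximal risk is at least $1-o(1)$, and at least $2-o(1)$ if it is a selector.

The choice $\widehat G_{h,\eta}=\eta-\frac{1-\rho}2(\eta-h)$ gives $b=1-\rho$ and $\delta=0$. The choice $\widehat G_{h,\eta}=\eta$ gives $b=0$ and $\delta=2(1-\rho)$. Since $a(\theta,\theta)=0$, the bounds on $c_1$ and $c_3$ follow.

3) Put $R=2/(1-\rho)$, $G(\theta)=(1+R)\theta$, $\widehat G_h=Y+Rh$, and
$$(\widehat G_{h,\eta})_i=\begin{cases}Y_i+R\eta_i,&h_i=\eta_i,\\-Y_i+(R-2)\eta_i,&h_i\ne\eta_i.\end{cases}$$
Then $\Lambda_\theta(\theta)=G(\theta)$ and $\Lambda_{\theta,\eta}(\theta)=\Lambda_\eta(\theta)$, so $a(\theta,\theta)=b(\theta,\theta)=0$. Since $R-2=\rho R$, we have
$$\Lambda_{h,\eta}-\Lambda_{\eta,h}=\rho(\Lambda_\eta-\Lambda_h),$$
and $\mathbf A^{\rm relative}$ holds with $\delta=0$.

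Every stochastic error equals $\sigma\|\zeta\|_\infty$. By (4.2), $\mathbf A^{\rm upper}$ holds with $\Psi=1+t$ and $\varepsilon=O(\sigma)$. It also holds with $\Psi=0$ and $\varepsilon=1+t+O(\sigma)$.

By (4.3), every estimator has maximal risk at least $1+R-o(1)$. If a selector has the wrong sign at $i\in I$, its error at that coordinate is
$$|Y_i-(1+2R)\theta_i|\ge1+2R-\sigma^2.$$
Letting $N\to\infty$ and then $t\to0$ gives the bounds on $c_2$ and $c_4$. ∎

## 5. Estimator collections satisfying the new assumptions.

We work in the white Gaussian noise model. The observation is
$$X(g)=\langle f,g\rangle+n^{-1/2}W(g),\qquad g\in\mathbb L_2,$$
where $W$ is an isonormal process. Unless stated otherwise, centerings are expectations.

### 5.1. An example for $\mathbf A^{\rm relative}$.

Let $u_h$, $h\in\mathfrak H$, be unit vectors with $|\langle u_h,u_\eta\rangle|\le\rho$ for $h\ne\eta$, and let $P_h$ be the orthogonal projector onto $\mathbb Ru_h$. For estimation of $f$ under $\mathbb L_2$-loss, take
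$$\widehat G_h=X(u_h)u_h,\qquad \widehat G_{h,\eta}=P_\eta\widehat G_h.$$
Then $b\le a$. Let $\alpha$ be the angle between $u_h$ and $u_\eta$. On the plane they span, $P_h-P_\eta$ is $\sin\alpha$ times an isometry, and $P_\eta P_h-P_hP_\eta$ is $\sin\alpha\cos\alpha$ times an isometry. Both operators vanish on the orthogonal complement. Hence
$$\|\Lambda_{h,\eta}-\Lambda_{\eta,h}\|_2=|\cos\alpha|\,\|\Lambda_h-\Lambda_\eta\|_2.$$
So $\mathbf A^{\rm relative}$ holds on $\mathfrak F=\mathbb L_2$ with $\delta=0$. Unless the vectors are orthogonal, $\mathbf A^{\rm permute}$(i) fails, and $\mathbf A^{\rm permute}$(ii) fails for every finite $\delta$.

### 5.2. Necessity of $\mathbf A^{\rm mean}$ for linear functionals.

If $\|f-g\|_2\le n^{-1/2}$, then $\int\min(d\mathbb P_f,d\mathbb P_g)\ge1/2$. Therefore, for any real statistic $T$ and any $x,y\in\mathbb R$,
$$|x-y|\le2\big(\mathbb E_f|T-x|+\mathbb E_g|T-y|\big).\tag{5.1}$$

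Let $\mathfrak F$ be a linear space of square integrable functions and $G$ a linear functional on it. Consider $N$ estimators $\widehat G_h=X(K_h)$. Let seminorms $p_h$ and positive numbers $v_h$ satisfy
$$|\langle K_h,f\rangle-G(f)|\le p_h(f),\qquad n^{-1/2}\|K_h\|_2\le v_h.$$
Put $v_*=\min_hv_h$. Below, $C$ denotes constants depending only on $q$.

**Proposition 2.** *Suppose that some estimator satisfies $\mathcal R_f[\tilde G]\le\min_h\{p_h(f)+v_h\}$ for all $f\in\mathfrak F$. Then there are linear auxiliary estimators $\widehat G_{h,\eta}=\widehat G_{\eta,h}$ such that $b(f,h)\le3p_h(f)$ and $\mathbf A^{\rm mean}$ holds with*
$$\Psi(h)=24v_h\sqrt{q\ln(eNv_h/v_*)},\qquad\varepsilon=Cv_*.$$
*Consequently, Corollary 1 gives*
$$\mathcal R_f[\widehat G]\le\min_h\Big\{4p_h(f)+Cv_h\sqrt{\ln(eNv_h/v_*)}\Big\}.\tag{5.2}$$

Thus any oracle inequality of this form, however obtained, is recovered by Corollary 1 up to the logarithmic factor.

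*Proof.* 1) Fix an unordered pair $h,\eta$ and put $A=2\sqrt n(v_h+v_\eta)$. Apply (5.1) to $\tilde G$ and rescale $(f,g)$. This gives, for all $f,g\in\mathfrak F$,
$$|G(f-g)|\le2p_h(f)+2p_\eta(g)+A\|f-g\|_2.$$
Apply the Hahn–Banach theorem to the subspace $\{(f,g,f-g)\}$ of $\mathfrak F\times\mathfrak F\times\mathbb L_2$. It yields a representation
$$G(f-g)=l_1(f)+l_2(g)+\langle Q,f-g\rangle,\qquad |l_1|\le2p_h,\quad|l_2|\le2p_\eta,\quad\|Q\|_2\le A.$$
Setting each argument to zero in turn, we get $|G(f)-\langle Q,f\rangle|\le2\min\{p_h(f),p_\eta(f)\}$.

Define $\widehat G_{h,\eta}=\widehat G_{\eta,h}=X(K_h+K_\eta-Q)$. Then
$$|\Lambda_{h,\eta}-\Lambda_\eta|=|\langle K_h-Q,f\rangle|\le3p_h(f),$$
and symmetrically in $h,\eta$. The standard deviation of $\widehat G_{h,\eta}$ is at most $6(v_h\vee v_\eta)$.

2) Suppose $v_h\ge v_\eta$ and put $x=2\sqrt{q\ln(eNv_h/v_*)}$. Then $\frac12\{\Psi(h)+\Psi(\eta)\}\ge6v_hx$. By (4.2), this pair contributes at most
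$$Cv_h^qe^{-x^2/2}\le Cv_*^qN^{-2}$$
to the expectation in $\mathbf A^{\rm mean}$. The same bound holds for each $\widehat G_h$. Summing over pairs and over single indices proves $\mathbf A^{\rm mean}$. Now (5.2) is (3.4) with $k=1$. ∎

### 5.3. One collection for which the rate is improved.

Proposition 2 has no analogue under $\mathbf A^{\rm upper}$. Let $\mathfrak F$ consist of the bounded Borel functions on $[-1,1]$, and let $G(f)=f(0)$. For $w\in(0,1)$ consider a long one-sided window $I_0=[0,1]$ and a short symmetric window $I_1=[-w,w]$. Put
$$\widehat G_i=\widehat G_{i,i}=|I_i|^{-1}X(1_{I_i}),\qquad\widehat G_{0,1}=\widehat G_{1,0}=\widehat G_0+\widehat G_1-w^{-1}X(1_{[0,w]}).$$
With $p_i(f)=\sup_{I_i}|f-f(0)|$ we have $a(f,i)\le p_i(f)$ and $b(f,i)\le2p_i(f)$. Step 2) of the preceding proof applies with $v_0=n^{-1/2}$ and $v_1=(nw)^{-1/2}$. Corollary 1 then gives
$$\mathcal R_f[\widehat G]\le C\min\Big\{p_0(f)+\frac1{\sqrt n},\ \ p_1(f)+\sqrt{\frac{\ln(e/w)}{nw}}\Big\}.\tag{5.3}$$

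**Proposition 3.** *Supplement $\widehat G_0,\widehat G_1$ with arbitrary auxiliary estimators, arbitrary centerings and non-random upper functions satisfying $\mathbf A^{\rm upper}$. Let $U(f)$ be the right-hand side of (1.1) or (1.2). Then*
$$\sup_{f:\ p_0(f)=0}U(f)\ge\tfrac58(nw)^{-1/2}.$$

*Proof.* Put $f_t=t1_{[-w,0)}$ for $t\ge0$, so that $p_0(f_t)=0$ and $G(f_t)=0$. We may assume that $\sup_tU(f_t)<\infty$.

1) By $\mathbf A^{\rm upper}$(i), $|\Lambda_1(f_t)-t/2|\le\Psi(1)+\varepsilon$. Hence $a(f_t,1)\to\infty$, and for large $t$ the minimum in $U(f_t)$ is attained at $h=0$. Therefore $b(f_t,0)$ stays bounded, which implies
$$\Lambda_{0,1}(f_t)=t/2+O(1),\qquad t\to\infty.\tag{5.4}$$

2) Put $v=(\Psi(0)\wedge\Psi(1))+\varepsilon$ and $\tau=(nw)^{-1/2}$. By $\mathbf A^{\rm upper}$(ii), $\mathbb E_f|\widehat G_{0,1}-\Lambda_{0,1}(f)|\le v$ for all $f$. Since $\|f_{t+\tau}-f_t\|_2=n^{-1/2}$, inequality (5.1) gives
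$$|\Lambda_{0,1}(f_{t+\tau})-\Lambda_{0,1}(f_t)|\le4v.$$
Sum over $t=0,\tau,\dots,(m-1)\tau$, divide by $m$, and let $m\to\infty$. By (5.4), $\tau/2\le4v$. Finally, $U\ge5v\ge5\tau/8$. ∎

For $w=n^{-1/2}$, inequality (5.3) gives the rate $n^{-1/2}$ uniformly over functions constant on $[0,1]$. With non-random upper functions, neither (1.1) nor (1.2) can give this collection a rate better than $n^{-1/4}$ on that class.

## References

[1] Y. Baraud, Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields* **151** (2011), 353–401.

[2] A. Benedek and R. Panzone, The spaces $L^p$, with mixed norm. *Duke Math. J.* **28** (1961), 301–324.

[3] L. Birgé, Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** (2006), 273–325.

[4] O. Bousquet, D. Kane and S. Moran, The optimal approximation factor in density estimation. *Proc. COLT* (2019).

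[5] T.T. Cai and M.G. Low, On adaptive estimation of linear functionals. *Ann. Statist.* **33** (2005), 2311–2343.

[6] D.L. Donoho, Statistical estimation and optimal recovery. *Ann. Statist.* **22** (1994), 238–270.

[7] A. Goldenshluger and O.V. Lepski, Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39** (2011), 1608–1632.

[8] A. Goldenshluger and O.V. Lepski, General selection rule from a family of linear estimators. *Theory Probab. Appl.* **57** (2012), no. 2.

[9] A. Goldenshluger and A. Nemirovski, On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** (1997), 135–170.

[10] B. Grünbaum, Some applications of expansion constants. *Pacific J. Math.* **10** (1960), 193–201.

[11] C. Lacour, P. Massart and V. Rivoirard, Estimator selection: a new method with applications to kernel density estimation. *Sankhya A* **79** (2017), 298–335.

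[12] O.V. Lepski, Asymptotically minimax adaptive estimation. I. Upper bounds. Optimally adaptive estimates. *Theory Probab. Appl.* **36** (1991), 682–697.

[13] O.V. Lepski, A new approach to estimator selection. *Bernoulli* **24** (2018), 2776–2810.

[14] O.V. Lepski, Theory of adaptive estimation. *Proc. Int. Cong. Math. 2022*, Vol. 7, 5478–5498, EMS Press.

[15] M.G. Low, Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* **23** (1995), 824–835.

[16] S. Mahalanabis and D. Štefankovič, Density estimation in linear time. *Proc. COLT* (2008).

[17] E.J. McShane, Extension of range of functions. *Bull. Amer. Math. Soc.* **40** (1934), 837–842.

[18] S.A. Pichugov, Jung's constant for the space $L_p$. *Math. Notes* **43** (1988), 348–354.

[19] J.H. Wells and L.R. Williams, *Embeddings and Extensions in Analysis*. Springer, 1975.
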